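# Stochastic Optimal Control with Inside Information and Hölder Drift: A Maximum Principle Above the Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of $dX=(b(t,X)+\alpha)\,dt+dB$ in $\mathbb R^d$ when the controller's information is an arbitrary enlargement of the Brownian filtration. The drift and the running state cost are bounded and $\beta$-Hölder in space. The control cost is uniformly convex with bounded Hessian, and the terminal cost, which may be random, has a bounded Lipschitz gradient. For $\beta>1/3$ we prove that every optimal control has a unique trajectory, admits a first variation, and satisfies a Pontryagin principle. The exponent is sharp for the first two properties: for each $\beta<1/3$ there is a planar problem, with a random terminal cost, whose only optimal control has a continuum of trajectories. The proof rests on a second threshold. If $2\beta(1+\gamma)>1$, then for almost every Brownian path the equation is uniquely solvable for all $\gamma$-Hölder controls at once. If $2\beta(1+\gamma)<1$, this can fail. The critical cases are left open.

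*Keywords:* stochastic maximum principle; anticipating control; regularisation by noise; Young integral. *MSC:* 93E20, 60H50, 49K45.

## 1. Introduction

This paper concerns the controlled equation

$$X_t=x+\int_0^t\big(b(r,X_r)+\alpha_r\big)\,dr+B_t,\qquad t\in[0,1],\tag{1.1}$$

where $B$ is a $d$-dimensional Brownian motion and $b$ is not differentiable. The cost to be minimised is

$$J(\alpha,X)=\mathbb E\Big[\int_0^1\big(L(\alpha_r)+f(r,X_r)\big)\,dr+g(X_1)\Big].\tag{1.2}$$

The control is adapted to a filtration $\mathbb G$ that may contain information about the future of $B$. We ask how irregular $b$ can be if the stochastic maximum principle (SMP) is to hold for every such filtration.

For non-anticipating controls, noise compensates for a lack of smoothness. Equation (1.1) with $\alpha=0$ is well posed for bounded measurable $b$ (Veretennikov [16]), even path by path (Davie [5]). Menoukeu-Pamen and Tangpi [13] proved an SMP for drifts with a bounded measurable uncontrolled part. Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen [3] then treated drifts $b_1(t,x)+b_2(x)b_3(t,a)$ with $b_2$ of bounded variation. Their approach has three parts: unique solvability of the state equation, a first variation expressed through local time, and the Hamiltonian condition. For related results on adapted random drifts, see [18].

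Anticipating control has been studied since Davis and Burstein [6]. Maximum principles are available for insiders [8] and for controllers who know the whole path of a noise [7, 11]. To our knowledge, they all require differentiable coefficients, as does the theory of anticipating equations in [14].

Our starting point is [3]. There the local time integral is constructed without any adaptedness of its time factor, which suggests that the three parts above might survive when the control anticipates. The estimates in [3], however, use Girsanov's theorem, and $B$ need not even be a $\mathbb G$-semimartingale. We show that this obstruction is real, and we locate it.

* If $\beta>1/3$, all three parts hold for (1.1)–(1.2), for every filtration and in every dimension (Theorem 3.1). If $\beta<1/3$, the first two can fail at the optimal control (Theorem 3.2).
* If $2\beta(1+\gamma)>1$, uniqueness holds outside one null set for all controls of time regularity $\gamma$ (Theorem 4.1). If $2\beta(1+\gamma)<1$, it can fail (Theorem 4.2). For a drift that is bounded and merely continuous in space, even a $C^\infty$ perturbation of the Brownian path can destroy the uniqueness in Davie's theorem.

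Thus, for $1/3<\beta<1/2$, a bounded anticipating control can make the state equation ill posed, but an optimal one never does.

The exponents have a simple origin. To exploit a mode $\lambda^{-\beta}\sin\lambda x$ of the drift, the controller must displace the path by $1/\lambda$. With time regularity $\gamma$ this takes a time $\tau=\lambda^{-1/(1+\gamma)}$. Each well-informed displacement adds about $\lambda^{-\beta}\tau^{1/2}$ to $\int\partial_xb(X)\,dt$, and there is room for $1/\tau$ of them. The total tends to zero as $\lambda\to\infty$ exactly when $2\beta(1+\gamma)>1$. Our main task is to show that optimality forces almost the time regularity of a martingale, $\gamma=1/2$, before anything is known about well-posedness.

We use the averaged fields and nonlinear Young estimates of Catellier and Gubinelli [4] and Galeati and Gubinelli [9]. The case $\gamma=0$ of Theorem 4.1 is in substance known from that theory, in which a perturbation of bounded variation costs half a derivative (see also [15, Proposition 3.3]). The range $\beta\le1/2$ and the converse are new. Estimates uniform over a class of curves were obtained for local times by Bass and Burdzy [2]. Our splitting of increments into martingale and predictable parts is inspired by Lê's stochastic sewing lemma [12]. Placing higher frequencies in successive time windows is a familiar device, used by Hess-Childs and Rowan [10] to prove nonuniqueness for drifts of negative regularity, without anticipation.

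Section 2 sets up the problem, and Section 3 states the maximum principle. Section 4 gives the results on the state equation. Section 5 develops the estimates along anticipating trajectories, and Section 6 applies the SMP to a surplus model. The main proofs are in Section 7, and two auxiliary lemmas are proved in the appendices.

## 2. A motivating example and the control problem

### 2.1. Probabilistic setting and notation

Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of $B$. Let $\mathbb G=(\mathcal G_t)$ be any filtration satisfying the usual conditions with $\mathcal F_t\subset\mathcal G_t$. For $\beta\in(0,1)$, $\mathcal C^\beta$ denotes the bounded Borel functions on $[0,1]\times\mathbb R^d$ that are $\beta$-Hölder in $x$, uniformly in $t$. Inside time integrals we write $F(X)$ for $F(r,X_r)$. Constants $C$ may change from line to line.

We always write $h=2^{-n}$, $t_j=jh$ and $I_j=[t_j,t_{j+1})$. The average of $u$ over $I$ is $u_I$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. The $\theta$-Hölder seminorm is $[\cdot]_\theta$, and for a path $D$ on an interval $I$ we set

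$$\|D\|_I=\sup_I|D|+|I|^{1/2}[D]_{1/2}.$$

Given $\gamma\ge0$, let $\Pi_n$ be the orthogonal projection of $L^2(0,1)$ onto the functions that are polynomials of degree at most $\gamma$ on each $I_j$. Let $\mathcal B^\gamma$ be the set of $\alpha$ with

$$\|\alpha\|_{\mathcal B^\gamma}=\|\alpha\|_2+\sup_n2^{n\gamma}\|\alpha-\Pi_n\alpha\|_2<\infty.$$

Then $\mathcal B^0=L^2$, and $\mathcal B^\gamma$ contains $C^\gamma$ and all dyadic step functions.

We use the Littlewood–Paley decomposition $F=\sum_\lambda F_\lambda$ in space, with $\lambda=1,2,4,\dots$. If $F\in\mathcal C^\beta$ and $S_t$ is the heat semigroup, then [1, Chapter 2]

$$\|\nabla^jF_\lambda\|_\infty\le C_j\lambda^{j-\beta},\qquad \|S_t\nabla^jF_\lambda\|_\infty\le C_je^{-c\lambda^2t}\lambda^{j-\beta}\quad(\lambda\ge2).\tag{2.1}$$

### 2.2. Motivating example

Let $X$ be an insurer's surplus, $b$ its net income rate and $\alpha$ its rate of capital adjustment. Suppose that claims are reported a time $\epsilon>0$ before they are paid. The insurer then acts on $\mathcal G_t=\mathcal F_{(t+\epsilon)\wedge1}$, a filtration in which $B$ is not a semimartingale. If $b$ is not Lipschitz, it is not clear that a policy determines the surplus.

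### 2.3. General problem formulation

**Assumption 2.1.**

1. $b$ and $f$ are deterministic and belong to $\mathcal C^\beta$.
2. $L\in C^2(\mathbb R^d)$ and $c_0I\le D^2L\le c_0^{-1}I$ for some $c_0>0$.
3. $g$ is $\mathcal G_1\otimes\mathcal B(\mathbb R^d)$-measurable, $\mathbb E|g(0)|<\infty$, and $\nabla g$ is bounded and Lipschitz in $x$, uniformly in $\omega$.

For fixed $\omega$ and $\alpha\in L^2(0,1)$, a *trajectory* is a continuous solution of (1.1). One always exists, by Carathéodory's theorem.

**Definition 2.2.** A *feasible pair* consists of a $\mathbb G$-progressive $\alpha$ with $\mathbb E\|\alpha\|_2^2<\infty$ and a $\mathbb G$-adapted process $X$ that is a.s. a trajectory of $\alpha$. It is *optimal* if it minimises $J$ among feasible pairs. Such a control is *admissible* if a.s. it has exactly one trajectory.

The trajectory of an admissible control is adapted, since it is the limit of the trajectories for mollified drifts. In [3] the cost is minimised over admissible controls only. This gives the same value.

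**Proposition 2.3.** Under Assumption 2.1, the infimum of $J$ over admissible controls equals its infimum over feasible pairs. If $d=1$, an optimal pair exists.

## 3. Stochastic maximum principle under inside information

Define the Hamiltonian

$$H(t,x,y,a)=L(a)+f(t,x)+\big(b(t,x)+a\big)\cdot y.$$

Let $H^\mu$ be obtained by replacing $b$ and $f$ with $\sum_{\lambda\le\mu}b_\lambda$ and $\sum_{\lambda\le\mu}f_\lambda$.

**Theorem 3.1 (Necessary SMP).** Suppose Assumption 2.1 holds with $\beta>1/3$, and let $(\hat\alpha,\hat X)$ be an optimal pair.

(i) Almost surely, $\hat\alpha\in\mathcal B^\gamma$ for every $\gamma<1/2$. The control $\hat\alpha$ is admissible, and its first variation exists and is given by (4.1).

(ii) There is a square-integrable $\mathbb G$-progressive process $Y$ such that

$$\Gamma_t=\lim_{\mu\to\infty}\int_0^t\partial_xH^\mu(r,\hat X_r,Y_r,\hat\alpha_r)\,dr$$

exists uniformly in $t$, a.s. and in $L^1$, and such that, $\mathbb P\otimes dt$-a.e.,

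$$Y_t=\mathbb E\big[\nabla g(\hat X_1)+\Gamma_1-\Gamma_t\,\big|\,\mathcal G_t\big],\qquad H(t,\hat X_t,Y_t,\hat\alpha_t)=\min_aH(t,\hat X_t,Y_t,a).\tag{3.1}$$

*Idea of the proof.* Set $Y=-\nabla L(\hat\alpha)$. Any predictable increment of $Y$ can be exploited by a small displacement of the path, at a price governed by the time regularity already known for $Y$. This improves the regularity exponent from $\sigma$ to $(3\sigma+1)/5$, and iteration approaches $1/2$. Theorem 4.1 then applies. The adjoint equation follows from a second, corrected displacement. See Subsection 7.3.

**Theorem 3.2 (Sharpness).** Let $0<\beta<1/3$, $d=2$, $x=0$, $f=0$ and $L(a)=|a|^2/2$. There are a drift $b\in\mathcal C^\beta$, a probability space with a filtration $\mathbb G\supset\mathbb F$, and a linear terminal cost with bounded random slope, with the following properties. Optimal pairs exist, they all have the same control, and a.s. this control has a continuum of trajectories. In particular, no admissible control is optimal.

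**Remark 3.3.** Theorem 3.2 concerns the class of all filtrations and random terminal costs. For particular filtrations less regularity suffices, as [13] shows for $\mathbb G=\mathbb F$. We do not decide the case $\beta=1/3$, or sharpness in Theorem 3.1 when $d=1$. Our control enters additively, so Theorem 3.1 does not cover the factor $b_2$ of [3].

## 4. SDEs with anticipating controls: uniqueness and first variation

**Theorem 4.1.** Let $b\in\mathcal C^\beta$, $\gamma\ge0$ and $2\beta(1+\gamma)>1$. Outside one null set, the following holds for every $\alpha\in\mathcal B^\gamma$ and every $x\in\mathbb R^d$. Equation (1.1) has exactly one trajectory $X^x$, and $x\mapsto X^x\in C([0,1];\mathbb R^d)$ is differentiable. Its derivative is the solution of the Young equation

$$\Phi_t=I+\int_0^t dM_r\,\Phi_r,\qquad M_t=\nabla_z\int_0^tb(r,X^x_r+z)\,dr\,\Big|_{z=0},\tag{4.1}$$

where $M$ is Hölder continuous with an exponent greater than $1/2$.

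For $d=1$ this gives $\Phi=e^M$, so $M$ takes the place of the local time integral in [3].

**Theorem 4.2.** Let $d=1$.

(i) If $\beta>0$, $\gamma\ge0$ and $2\beta(1+\gamma)<1$, there is $b\in\mathcal C^\beta$ with the following property. For each $x$ and almost every Brownian path, there are controls of arbitrarily small $C^\gamma$ norm that have a continuum of trajectories.

(ii) There is a bounded Borel $b$, uniformly continuous in $x$ uniformly in $t$, for which the same holds with $C^\infty$ controls that are arbitrarily small in any given $C^m$ norm.

For bounded controls the threshold is therefore $\beta=1/2$, so the loss of half a derivative mentioned in the introduction cannot be avoided. The proofs are in Subsections 7.1 and 7.4.

## 5. Integration along anticipating trajectories

Let $F=(b,f)\in\mathcal C^\beta$. Fix $\gamma\ge0$, $\eta\in(0,\beta)$ and $\theta\in(1/2,1)$ with

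$$2\theta-1<\beta-\eta,\qquad\theta<\eta(1+\gamma).\tag{5.1}$$

Such $\eta,\theta$ exist whenever $2\beta(1+\gamma)>1$. For a function $G$ with bounded continuous spatial gradient and a path $\xi$ on $I\subset[0,1]$, put

$$k_\ell(G,\xi,I)=\sup\Big\{(t-s)^{-\theta}\Big|\int_s^t\nabla G(r,\xi_r+z)\,dr\Big|:\ s<t\text{ in }I,\ |z|\le\ell\Big\}.$$

**Lemma 5.1.** Let $k=k_\ell(G,\xi,I)$, and let $D$ be $1/2$-Hölder with $|D|\le\ell$. For $s<t$ in $I$ and $|z|,|z'|\le\ell$,

$$\Big|\int_s^t\big(G(\xi+z)-G(\xi+z')\big)\Big|\le k|z-z'|(t-s)^\theta,\tag{5.2}$$

$$\Big|\int_s^t\big(G(\xi+D)-G(\xi+D_s)\big)\Big|\le Ck[D]_{1/2}(t-s)^{\theta+1/2},\tag{5.3}$$

$$\Big|\int_s^t\big(G(\xi+D)-G(\xi)\big)\Big|\le Ck\|D\|_I(t-s)^\theta.\tag{5.4}$$

*Proof.* The mean value theorem gives (5.2). Divide $[s,t]$ into $2^m$ equal parts and freeze $D$ at their left endpoints. By (5.2), passing from $m$ to $m+1$ changes the integral by at most $2^mk[D]_{1/2}(2^{-m-1}(t-s))^{\theta+1/2}$. Summing over $m$ gives (5.3), and (5.4) follows. ∎

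Define

$$N(\xi,I)=1+\sup_\lambda\lambda^\eta\big(k_2(F_\lambda,\xi,I)+\lambda^{-1}k_2(\nabla F_\lambda,\xi,I)\big),$$

$$K_\lambda(X)=k_1(F_\lambda,X,[0,1]),\qquad K(X)=1+\sum_\lambda K_\lambda(X).$$

Summing (5.4) over $\lambda$ gives

$$\Big|\int_s^t\big(F(\xi+D)-F(\xi)\big)\Big|\le CN(\xi,I)\|D\|_I(t-s)^\theta,\tag{5.5}$$

and likewise with $X,K(X)$ in place of $\xi,N(\xi,I)$. No restriction on the size of $D$ is needed, because (5.5) is trivial when $\sup|D|>1$.

**Lemma 5.2.** Let $\xi_t=x+\int_{s_0}^t(P_r+\vartheta_r)\,dr+B_t-B_{s_0}$ on an interval $I$ with left endpoint $s_0$. Suppose that $x$ and the integrable function $P$ are deterministic, and that $\vartheta$ is $\mathbb F$-progressive with $|\vartheta|\le\|b\|_\infty$. Then $\mathbb EN(\xi,I)^q\le C_q$ for every $q$, uniformly in $I,x,P,\vartheta$.

The proof is in Appendix A. The next lemma says that every trajectory is locally close to one of polynomially many adapted processes.

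**Lemma 5.3.** There is a random variable $\Xi\ge1$, with all moments finite, for which the following holds a.s. Let $h\le1/\Xi$ and $I=I_j\subset[0,1]$. Let $X$ be any trajectory, from any initial point, of any $\alpha\in L^2$, with $\|X\|_\infty\le1/h$. Let $P$ be a polynomial of degree at most $\gamma$ with $\|P\|_{L^2(I)}\le1/h$. Then there is a path $\xi$ on $I$ with

$$N(\xi,I)\le h^{1/2-\theta},\qquad\|X-\xi\|_I\le C\big(h^{1/2}\|\alpha-P\|_{L^2(I)}+h^{\gamma+2}\big).\tag{5.6}$$

*Proof.* Consider the points $x'$, and the polynomials $P'$ in the variable $(t-t_j)/h$, whose coordinates and coefficients lie in $h^{\gamma+2}\mathbb Z\cap[-h^{-2},h^{-2}]$. For each choice let $\xi$ be the strong solution on $I_j$ of

$$d\xi=(b(t,\xi)+P'_t)\,dt+dB,\qquad \xi_{t_j}=x'.$$

It exists because the drift is bounded and Borel [16]. There are at most $h^{-C}$ such processes for each $h\le1/2$. By Lemma 5.2 and Markov's inequality, the probability that one of them has $N>h^{1/2-\theta}$ is $O(h^q)$ for every $q$. Choose $\Xi$ so that this happens for no $h\le1/\Xi$, and so that $\Xi$ exceeds a large constant.

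Now round $X_{t_j}$ and $P$ to $x'$ and $P'$. The difference $D=X-\xi$ satisfies

$$D_t=D_{t_j}+\int_{t_j}^t\big(b(\xi+D)-b(\xi)\big)+\int_{t_j}^t(\alpha-P').$$

By (5.5),

$$\|D\|_I\le|D_{t_j}|+Ch^{1/2}\|D\|_I+2h^{1/2}\|\alpha-P'\|_{L^2(I)}.$$

The middle term can be absorbed, which gives (5.6). ∎

**Proposition 5.4.** Almost surely, every trajectory $X$ of every $\alpha\in\mathcal B^\gamma$ satisfies

$$K(X)\le C\big(\|\alpha\|_{\mathcal B^\gamma}+\Lambda^{1+\gamma}\big),\qquad\Lambda:=\Xi+\|X\|_\infty+\|\alpha\|_2.$$

*Proof.* Given $\lambda$, let $h=2^{-n}$ be the largest dyadic number with $\lambda h^{1+\gamma}\le1$. If $h>1/\Lambda$, then $\lambda<\Lambda^{1+\gamma}$. Since $K_\lambda\le C\lambda^{1-\beta}$, these frequencies contribute at most $C\Lambda^{1+\gamma}$.

Otherwise apply Lemma 5.3 on each $I_j$ with $P=\Pi_n\alpha$. Put $\varepsilon_j=\|\alpha-\Pi_n\alpha\|_{L^2(I_j)}$. For $[s,t]\subset\bar I_j$ and $|z|\le1$,

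$$\Big|\int_s^t\nabla F_\lambda(X+z)\Big|\le C\lambda^{-\eta}h^{1/2-\theta}(t-s)^\theta\big(1+\lambda h^{1/2}\varepsilon_j\big).$$

If $|X-\xi|\le1$ on $I_j$, this follows from (5.6) and from (5.4) applied to $\nabla F_\lambda$ along $\xi+z$. If not, it follows from (5.6) and (2.1).

A general interval $[s,t]$ meets the $I_j$ in pieces of lengths $l_j$. These satisfy

$$\sum_jl_j^\theta\le3h^{\theta-1}(t-s)^\theta,\qquad\sum_jl_j^\theta\varepsilon_j\le(t-s)^\theta h^\gamma\|\alpha\|_{\mathcal B^\gamma},$$

the second by Cauchy–Schwarz and $2\theta>1$. Hence

$$K_\lambda\le C\lambda^{-\eta}h^{-\theta}(1+\|\alpha\|_{\mathcal B^\gamma})\le C\lambda^{-\eta+\theta/(1+\gamma)}(1+\|\alpha\|_{\mathcal B^\gamma}).$$

This is summable by (5.1). ∎

## 6. Application to the surplus model

In the example of Subsection 2.2, take $L(a)=a^2/2$, $f=0$, $b\in\mathcal C^\beta$ with $\beta>1/3$, and $g$ as in Assumption 2.1. By Proposition 2.3 and Theorem 3.1, an optimal admissible policy exists for every notice period $\epsilon$. Every such policy satisfies

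$$\hat\alpha_t=-\mathbb E\Big[g'(\hat X_1)-\int_t^1\hat\alpha_r\,dM_r\ \Big|\ \mathcal F_{(t+\epsilon)\wedge1}\Big],$$

with $M$ as in (4.1) and the integral defined by the limit in Theorem 3.1.

## 7. Proofs of the main results

### 7.1. Proof of Theorem 4.1

Take $f=0$, and let $X$ be a trajectory of $\alpha\in\mathcal B^\gamma$ from $x$. Then $K=K(X)<\infty$ by Proposition 5.4. Let $X+D$ be a trajectory of the same control from $x+z$. On any interval $I$ with left endpoint $s$, (5.5) gives

$$\|D\|_I\le|D_s|+CK|I|^\theta\|D\|_I.$$

Iterating over short intervals yields $\|D\|_{[0,1]}\le C_K|z|$. Taking $z=0$ proves uniqueness.

The series $M=\sum_\lambda\int_0^\cdot\nabla b_\lambda(X)$ converges in $C^\theta$. The corresponding series along $X+z$ converges uniformly for $|z|\le1$, so $M$ is the derivative in (4.1). Put

$$\mathcal R^\lambda=\int_0^\cdot\big(b_\lambda(X+D)-b_\lambda(X)-\nabla b_\lambda(X)D\big).$$

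Young's inequality [17] states that, for $\theta>1/2$,

$$\Big[\int_0^\cdot dA\,D\Big]_\theta\le C[A]_\theta\|D\|_{[0,1]}.$$

Together with (5.4) and Taylor's formula, it gives $[\mathcal R^\lambda]_\theta\le C_K\min(K_\lambda|z|,\lambda^2|z|^2)$ for small $z$. Therefore

$$D=z+\int_0^\cdot dM\,D+\mathcal R,\qquad[\mathcal R]_\theta=o(|z|).$$

Young's inequality on short intervals shows that (4.1) has a unique solution and that $\|D-\Phi z\|_{[0,1]}\le C_K[\mathcal R]_\theta$. ∎

### 7.2. Proof of Proposition 2.3

Let $(\alpha,X)$ be feasible. Put $\bar\alpha=\alpha_{I_{j-1}}$ on $I_j$, with $\bar\alpha=0$ on $I_0$. Then $\mathbb E\|\bar\alpha-\alpha\|_2^2\to0$ as $h\to0$.

Define $\alpha'$ and its trajectory $X'=X+D$ recursively by $\alpha'=\bar\alpha-D_{t_j}/h$ on $I_j$. Dyadic step functions lie in every $\mathcal B^\gamma$, so $\alpha'$ is admissible by Theorem 4.1. We have

$$D_{t_{j+1}}=\int_{I_j}\big(b(X')-b(X)+\bar\alpha-\alpha\big).$$

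It follows that

$$\|D\|_\infty\le C\big(h+h^{1/2}\|\bar\alpha-\alpha\|_2\big),\qquad\|\alpha'-\alpha\|_2\le2\|\bar\alpha-\alpha\|_2+C\|D\|_\infty^\beta.$$

Hence $J(\alpha',X')\to J(\alpha,X)$.

For $d=1$ we use a standard lattice argument. A feasible pair is determined by $X$, and

$$J(X\vee X')+J(X\wedge X')=J(X)+J(X').$$

Choose $X^m$ with $J(X^m)\le\inf J+2^{-m}$. Then $J(X^m\vee\dots\vee X^{m'})\le\inf J+2^{1-m}$ for all $m'\ge m$. Sublevel sets of $J$ have controls bounded in $L^2(\Omega\times[0,1])$. Along a monotone sequence in such a set, the states converge pointwise and the controls converge weakly. Since $L$ is convex, $J$ is lower semicontinuous along such sequences. Applying this twice shows that $\limsup_mX^m$ is optimal. ∎

### 7.3. Proof of Theorem 3.1

We drop the hats. Choose $\eta\in(1/3,\beta)$, and then $\theta\in(1/2,3\eta/2)$ with $2\theta-1<\beta-\eta$. Choose $\gamma<1/2$ so close to $1/2$ that (5.1) holds and $\gamma+\theta>1$. Note that $\beta(1+\theta)>\theta$.

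Put $Y_t=-\nabla L(\alpha_t)$ for $t\le1$. This already gives the minimum condition in (3.1). For $t>1$, set $Y_t=\nabla g(X_1)$ and $\mathcal G_t=\mathcal G_1$.

Let $D$ be adapted and absolutely continuous, with $D_0=0$ and $\mathbb E\|\dot D\|_2^2<\infty$. Then $(\alpha+w,X+D)$ is feasible, where

$$w=\dot D-\big(b(X+D)-b(X)\big).$$

Optimality and Taylor's formula give

$$0\le\mathbb E\Big[\int_0^1\big(-Y\cdot w+C|w|^2+f(X+D)-f(X)\big)\,dr+\nabla g(X_1)\cdot D_1+C|D_1|^2\Big].\tag{7.1}$$

**Step 1: Moments.** On an event in $\mathcal G_s$, replace $X_t$ by $X_s+B_t-B_s$ for $t\ge s$. This uses a bounded control, and it changes $g$ by at most $C(1+\int_s^1|\alpha|)$. Since $L$ grows quadratically, optimality yields

$$\mathbb E\Big[\int_s^1|\alpha|^2\,\Big|\,\mathcal G_s\Big]\le C\quad\text{for every }s.$$

Expand $\|\alpha\|_2^{2m}$ as an iterated integral and condition successively. This gives $\mathbb E\|\alpha\|_2^{2m}\le m!\,C^m$. Thus $\|Y\|_2$ and $\Lambda=\Xi+\|X\|_\infty+\|\alpha\|_2$ have all moments.

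**Step 2: Predictable increments control all increments.** At level $n$, define

$$y_j=\mathbb E[Y_{I_j}\mid\mathcal G_{t_j}],\qquad\Delta_j=\mathbb E[y_{j+1}-y_j\mid\mathcal G_{t_j}].$$

Note that $\Delta_j=0$ when $t_j\ge1$. Let $y^{(n)}$ equal $y_j$ on $I_j$, and set

$$e_n^2=\mathbb E\|Y-y^{(n)}\|_2^2,\qquad v_n^2=h\,\mathbb E\sum_j|y_{j+1}-y_j|^2,\qquad\delta_n^2=h\,\mathbb E\sum_j|\Delta_j|^2.$$

The process $y^{(n)}$ is the orthogonal projection of $Y$ onto the adapted step processes of level $n$. Hence $e_n\to0$.

Use primes for level $n+1$, and put $Q_j=y'_{j+1}-y'_j-\Delta'_j$. The $Q_j$ are martingale differences. We have $y_j=y'_{2j}+\frac12\Delta'_{2j}$, so

$$y_{j+1}-y_j=Q_{2j}+Q_{2j+1}+\tfrac12\Delta'_{2j}+\Delta'_{2j+1}+\tfrac12\Delta'_{2j+2}.$$

Since $Q_{2j}$ and $Q_{2j+1}$ are orthogonal, the triangle inequality gives

$$v_{n+1}\le2^{-1/2}v_n+3\delta_{n+1}.$$

The formula for $y_j$, together with $\delta_{n+1}\le v_{n+1}$, also gives $\mathbb E\|y^{(n+1)}-y^{(n)}\|_2^2\le Cv_{n+1}^2$. Hence $e_n\le C\sum_{m>n}v_m$. Consequently, for $0<\sigma<1/2$,

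$$\delta_n=O(2^{-n\sigma})\quad\Longrightarrow\quad v_n+e_n=O(2^{-n\sigma}).\tag{7.2}$$

**Step 3: Optimality controls the predictable increments.** Let $D$ be linear on each $I_j$, with $D_0=0$ and $D_{t_{j+1}}=-ch\Delta_j$, where $c>0$ is a small constant. This process is adapted. Write $\delta=\delta_n$ and $e=e_n$. Then

$$\mathbb E\Big[-\int_0^1Y\cdot\dot D+\nabla g(X_1)\cdot D_1\Big]=-\mathbb E\int_0^\infty Y\cdot\dot D=-c\delta^2,$$

and $\mathbb E|D_1|^2\le\mathbb E\|\dot D\|_2^2\le4c^2\delta^2$. Put $\varrho=b(X+D)-b(X)$. For small $c$, (7.1) becomes

$$\delta^2\le C\,\mathbb E\Big[\|\varrho\|_2^2+\|Y-y^{(n)}\|_2\|\varrho\|_2+\sum_{j<2^n}(1+|y_j|)\Big|\int_{I_j}\big(F(X+D)-F(X)\big)\Big|\Big].\tag{7.3}$$

The drift is $1/3$-Hölder and $\mathbb E\|D\|_2^2\le Ch^2\delta^2$. By Jensen's inequality, $\mathbb E\|\varrho\|_2^2\le C(h\delta)^{2/3}$.

To estimate the sum, first work on $\{\Lambda\le1/h\}$. Apply Lemma 5.3 with $P=\alpha_{I_j}$. Since $\nabla L$ has a Lipschitz inverse,

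$$\|\alpha-\alpha_{I_j}\|_{L^2(I_j)}\le C\|Y-y_j\|_{L^2(I_j)}.$$

Compare both $X+D$ and $X$ with $\xi$ by (5.5). With $\Delta_{-1}=0$, this gives

$$\Big|\int_{I_j}\big(F(X+D)-F(X)\big)\Big|\le Ch^{1/2}\Big(h|\Delta_j|+h|\Delta_{j-1}|+h^{1/2}\|Y-y_j\|_{L^2(I_j)}+h^2\Big).$$

We have $\mathbb E\sum_{j<2^n}(1+|y_j|)^2\le C/h$. By Cauchy–Schwarz, this event contributes at most $Ch^{1/2}(\delta+e+h)$ to the sum in (7.3).

On the complement, each integral is at most $Ch$. That event therefore contributes at most $C\,\mathbb P(\Lambda>1/h)^{1/2}\le Ch$. Altogether,

$$\delta^2\le C\Big((h\delta)^{2/3}+e\,(h\delta)^{1/3}+h^{1/2}(\delta+e)+h\Big).$$

Suppose that $e_n=O(h^\sigma)$ with $0\le\sigma<1/2$. Considering which term on the right is largest, we get

$$\delta_n\le C\big(h^{1/2}+h^{(3\sigma+1)/5}+h^{1/4+\sigma/2}\big)\le Ch^{(3\sigma+1)/5}.$$

By (7.2), $v_n+e_n=O(h^{(3\sigma+1)/5})$. Starting from $\sigma=0$ and iterating,

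$$v_n+e_n=O(2^{-n\sigma})\quad\text{for every }\sigma<1/2.\tag{7.4}$$

Since $\|Y-\Pi_nY\|_2\le\|Y-y^{(n)}\|_2$, it follows that $\mathbb E\|Y\|_{\mathcal B^\sigma}^2<\infty$ for every $\sigma<1/2$. The same holds for $\alpha$, which is a Lipschitz function of $Y$. Theorem 4.1 now proves (i). Moreover, by Proposition 5.4, $K=K(X)$ satisfies $\mathbb EK^2<\infty$.

**Step 4: Construction of $\Gamma$.** If $G$ is Lipschitz and $u$ is a step function of level $m$, then $|\int_0^1u\cdot\dot G|\le2^{m(1-\theta)}\|u\|_2[G]_\theta$. Apply this to $\Pi_0Y$ and to the differences $\Pi_{m+1}Y-\Pi_mY$. As $\gamma+\theta>1$,

$$\Big|\int_0^1Y\cdot\dot G\Big|\le C\|Y\|_{\mathcal B^\gamma}[G]_\theta,\qquad\Big|\int_0^1(Y-\Pi_nY)\cdot\dot G\Big|\le Ch^{\gamma+\theta-1}\|Y\|_{\mathcal B^\gamma}[G]_\theta.\tag{7.5}$$

Define

$$\Gamma^\lambda_t=\int_0^t\big(\nabla b_\lambda(X)^\top Y+\nabla f_\lambda(X)\big)\,dr.$$

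Applying (7.5) to paths stopped at $t$ gives $\sup_t|\Gamma_t^\lambda|\le C(1+\|Y\|_{\mathcal B^\gamma})K_\lambda$. The sum of these bounds is integrable. So $\Gamma=\sum_\lambda\Gamma^\lambda$ converges as claimed in (ii).

**Step 5: The adjoint equation.** Let $\phi=\int_0^\cdot\dot\phi$, where $\dot\phi$ is progressive and $|\dot\phi|\le1$. The displacement $h\phi$ alone would require a control that is too expensive, so we correct it. Put

$$\varrho=b(X+h\phi)-b(X),\qquad R_j=\int_{I_j}\varrho,\qquad\bar\varrho=R_{j-1}/h\ \text{ on }I_j,$$

with $R_{-1}=0$. Define the adapted processes

$$\psi=\int_0^\cdot(\varrho-\bar\varrho),\qquad D=h\phi+\psi.$$

Then $\psi_{t_j}=R_{j-1}$, and

$$w=h\dot\phi-\bar\varrho-\tilde\varrho,\qquad\tilde\varrho=b(X+D)-b(X+h\phi).$$

By (5.5), $[\int_0^\cdot\varrho]_\theta\le CKh$. Since $\varrho$ is also bounded,

$$|\bar\varrho|\le CKh^\theta,\qquad\|\psi\|_{I_j}\le Ch\min(1,Kh^\theta),\qquad|\tilde\varrho|\le C(Kh^{1+\theta})^\beta\le CKh^\theta.$$

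The quadratic terms in (7.1) thus have expectation $O(h^{2\theta})=o(h)$. We now treat the linear terms in turn.

*(a) The terms $\int Y\cdot\tilde\varrho$ and $\int(f(X+D)-f(X+h\phi))$ are $o(h)$ in $L^1(\Omega)$.* By (7.4),

$$\mathbb E\Big|\int_0^1(Y-\Pi_nY)\cdot\tilde\varrho\Big|\le Ch^{\gamma+\theta}=o(h).$$

For small $h$ we have $|D|\le1$. Freeze $D$ and $h\phi$ at $t_j$ by (5.3), and compare the frozen values by (5.2). This gives

$$\Big|\int_{I_j}\big(F(X+D)-F(X+h\phi)\big)\Big|\le CKh^\theta\big(\|\psi\|_{I_j}+h^2\big).$$

Choose $\nu<1$ with $\theta(1+\nu)>1$, and use $\min(1,Kh^\theta)\le(Kh^\theta)^\nu$. Multiplying by $1+|Y_{I_j}|$ and summing over $j$, we obtain at most

$$C(1+\|Y\|_2)\big(K^{1+\nu}h^{\theta(1+\nu)}+Kh^{1+\theta}\big).$$

Its expectation is $o(h)$, by Step 1 and $\mathbb EK^2<\infty$.

*(b) The delay in $\bar\varrho$ is negligible.* We have

$$\int_0^1Y\cdot\bar\varrho+\nabla g(X_1)\cdot\psi_1=\sum_{j<2^n}Y_{I_{j+1}}\cdot R_j.$$

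Here $|R_j|\le CKh^{1+\theta}$, and

$$h\,\mathbb E\sum_j|Y_{I_{j+1}}-Y_{I_j}|^2\le(v_n+2e_n)^2\le Ch^{2\gamma}.$$

So replacing $Y_{I_{j+1}}$ by $Y_{I_j}$ costs $O(h^{\gamma+\theta})$ in $L^1$. The resulting sum is $\int\Pi_nY\cdot\varrho$. By (7.5), it differs from $\int Y\cdot\varrho$ by $O(h^{\gamma+\theta})$ in $L^1$.

*(c) The main term converges.* Expand

$$h^{-1}\int_0^1\big(Y\cdot\varrho+f(X+h\phi)-f(X)\big)$$

in frequencies. By (5.4) and (7.5), the term of frequency $\lambda$ is bounded by $C(1+\|Y\|_{\mathcal B^\gamma})K_\lambda$, uniformly in $h$. As $h\to0$, it tends to

$$\int_0^1\phi\cdot d\Gamma^\lambda=\int_0^1\dot\phi_t\cdot(\Gamma^\lambda_1-\Gamma^\lambda_t)\,dt.$$

Dominated convergence applies to the sum over $\lambda$ and to the expectation.

Divide (7.1) by $h$ and let $h\to0$. We obtain

$$0\le\mathbb E\int_0^1\dot\phi_t\cdot\big(\nabla g(X_1)+\Gamma_1-\Gamma_t-Y_t\big)\,dt.$$

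Replacing $\phi$ by $-\phi$ gives equality. Since $\dot\phi$ is an arbitrary progressive process bounded by $1$, (3.1) follows. ∎

### 7.4. Proofs of Theorems 4.2 and 3.2

Both results come from one scalar construction. On each short block, the controller looks ahead and takes the better of two options.

**Lemma 7.1.** Let $\chi:[0,1]\to[0,\pi]$ be smooth, with $\chi(0)=0$ and $\chi\not\equiv0$. Let $0<a\le1$, $|P|\le2$ and $\lambda\tau\ge1$. For $\iota\in\{-1,0,1\}$, let $X^\iota$ solve

$$dX^\iota=\big(a\sin\lambda X^\iota+P+\iota(\lambda\tau)^{-1}\chi'(t/\tau)\big)\,dt+dB,\qquad X_0^\iota=x,$$

on $[0,\tau]$. Put $V^\iota_t=\lambda\tau^{-1/2}\int_0^t\cos\lambda X^\iota_r\,dr$. There are $c,C,\tau_0>0$, depending only on $\chi$, such that for $\tau\le\tau_0$,

$$\mathbb E\sup_t|V^\iota_t|^4\le C,\qquad\mathbb E\max\big\{V^0_\tau,\tfrac12(V^1_\tau+V^{-1}_\tau)\big\}\ge c.$$

The proof is in Appendix B.

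**Step 1: The drift.** Let $\lambda_k=2^{k^3}$ and $T_k=[2^{-k},2^{1-k})$. For $k\ge k_0$, with $k_0$ large, put

$$U(t,x)=a_k\sin\lambda_kx\qquad(t\in T_k),$$

and let $U=0$ elsewhere. Divide $T_k$ into blocks of length $\tau_k$, a power of two. We use three choices of parameters.

* **(H), for Theorem 4.2(i).** Choose $1+\gamma<\kappa<1/(2\beta)$. Take $a_k=\lambda_k^{-\beta}$ and $\tau_k\in[\lambda_k^{-1/\kappa},2\lambda_k^{-1/\kappa})$. Let $\chi$ be compactly supported in $(0,1)$.
* **(S), for Theorem 4.2(ii).** Take $\tau_k=2^{-k^2}$, $a_k=\tau_k^{1/4}$, and the same $\chi$.
* **(M), for Theorem 3.2.** Choose $3/2<\kappa<1/(2\beta)$. Take $a_k,\tau_k$ as in (H), and $\chi(u)=\pi u$.

In cases (H) and (M), $U\in\mathcal C^\beta$. In case (S), $U$ is uniformly continuous in $x$, uniformly in $t$. In all cases,

$$\sum_ka_k^2<\infty,\qquad\frac{2^{-k}a_k\tau_k^{-1/2}}{\log\lambda_{k+1}}\to\infty.\tag{7.6}$$

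**Step 2: The control, started at time $2^{-m}$.** Up to time $2^{-m}$, let $\alpha=0$ and $X=x+B$. Attach an independent fair sign to each block, and proceed through the blocks in time order.

On a given block, form the three solutions of Lemma 7.1 from the current state. Take $P=0$ in cases (H) and (S). In case (M), take $P$ equal to the current value of the control. If $V^0_\tau\ge\frac12(V^1_\tau+V^{-1}_\tau)$, follow $\iota=0$. Otherwise follow the $\iota$ given by the sign of the block. In case (M), always follow $\iota=0$ once $|P|>1$, and keep the control constant after the last block. In all cases $|\alpha|\le2$.

In case (M), each jump of $\alpha$ is a fresh sign multiplied by a function of $B$ and of earlier signs. So $\alpha$ is a martingale, even when all of $B$ is known at time $0$. By Doob's inequality,

$$\mathbb P\Big(\sup_{t<2^{1-k}}|\alpha_t|>1\Big)\le p_k:=\sum_{l\ge k}\pi^2\lambda_l^{-2}\tau_l^{-3}.$$

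Since $\kappa>3/2$, we have $\sum_kp_k<\infty$. Put $p_k=0$ in the other two cases.

Let $E_k$ be the event

$$\int_s^t\partial_xU(r,X_r)\,dr\ge c\,a_k\tau_k^{-1/2}(t-s)-1\quad\text{for all }s<t\text{ in }T_k.\tag{7.7}$$

We claim that $\mathbb P(E_k^c)\le Ca_k^2+p_k$ for $k_0\le k\le m$.

A block of $T_k$ contributes $a_k\tau_k^{1/2}V$ to the integral, where $V$ is the realised value of $V^\iota_\tau$. Condition on $B$ up to the start of the block and on the earlier signs. By Lemma 7.1, $V$ then has a bounded second moment, and its mean is at least $c$ whenever $|P|\le1$.

There are at most $1/\tau_k$ blocks. By Doob's inequality, the maximal partial sum of the centred contributions has $L^2$ norm at most $Ca_k$. The largest integral over part of a single block also has $L^2$ norm at most $Ca_k$. Chebyshev's inequality proves the claim.

**Step 3: Letting $m\to\infty$.** The paths $X-B$ are uniformly Lipschitz, and on each block the control lies in a fixed compact set of continuous functions. Hence a subsequence of $(B,\alpha,X)$ converges in law, blockwise for $\alpha$.

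In the limit, $X$ is a trajectory of $\alpha$ for the drift $U$. The events (7.7) are closed, so the bound on $\mathbb P(E_k^c)$ persists. By the Borel–Cantelli lemma, a.s. $E_k$ holds for all large $k$.

In case (M), each jump of $\alpha$ is orthogonal to bounded continuous functions of $B$ and of finitely many earlier values of $(\alpha,X)$. This passes to the limit. Thus

$$\alpha_t=\mathbb E[\alpha_1\mid\mathcal G_t]\quad(t>0),$$

where $\mathbb G$ is the usual augmentation of $\sigma(B)\vee\sigma(\alpha_r,X_r:r\le t)$.

**Step 4: A continuum of trajectories.** Fix a sample point for which $E_k$ holds for all $k\ge k_1$, with $k_1$ large. Solve

$$\dot Z=U(t,X+Z)-U(t,X)$$

backwards from time $2^{1-k_1}$, starting at any value in $(0,\lambda_{k_1}^{-3}]$. The equation is locally Lipschitz for $t>0$, so $Z$ stays positive. On $T_k$,

$$\Big|\frac d{dt}\log Z-\partial_xU(t,X)\Big|\le\lambda_k^2Z.$$

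Suppose that $Z\le\lambda_k^{-3}$ at the right endpoint $t^*$ of $T_k$. As long as $Z\le\lambda_k^{-2}$, (7.7) gives

$$\log Z_s\le\log Z_{t^*}+2-c\,a_k\tau_k^{-1/2}(t^*-s).$$

Hence $Z\le e^2\lambda_k^{-3}<\lambda_k^{-2}$ throughout $T_k$. By (7.6), $Z\le\lambda_{k+1}^{-3}$ at its left endpoint. By induction, $Z_t\to0$ as $t\downarrow0$.

Each such $X+Z$, continued forwards, is a trajectory of $\alpha$ from $x$. Distinct starting values give trajectories that differ at every positive time.

**Proof of Theorem 4.2.** Take $b=U$. In case (H), the restriction of $\alpha$ to $T_k$ is a sum of disjoint bumps, with $C^\gamma$ norm at most $C\lambda_k^{-1}\tau_k^{-1-\gamma}\to0$. In case (S), all its $C^m$ norms tend to zero. So $\alpha\mathbf 1_{[0,2^{-k}]}$ has the required regularity and smallness for large $k$. It still has a continuum of trajectories. Conditioning on $B$ shows that such controls exist for almost every Brownian path. ∎

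**Proof of Theorem 3.2.** Use case (M) with $x=0$. Call the scalar noise $B^1$ and the scalar martingale control $\zeta_t$. Add an independent Brownian motion $B^2$, and include it in $\mathcal G_0$. Define

$$b(t,x)=U(t,x^1)\,(1,1),\qquad g(x)=-\zeta_1(x^1-x^2).$$

The drift cancels in $X^1-X^2$. Hence every feasible pair satisfies

$$J(\alpha,X)=\tfrac12\,\mathbb E\int_0^1\big|\alpha_t-\zeta_t(1,-1)\big|^2dt+\text{const}.$$

The control $\zeta(1,-1)$ belongs to a feasible pair. Indeed, the first coordinate is the adapted trajectory of Step 3, and the second is obtained by integration. So this is the only optimal control, and by Step 4 it a.s. has a continuum of trajectories. By Proposition 2.3, no admissible control attains the infimum. ∎

## Appendix A. Proof of Lemma 5.2

Write $\xi=x+\int_{s_0}^\cdot P+\tilde\xi$. For $j\in\{1,2,3\}$ and fixed $z$, set

$$G(r,y)=\nabla^jF_\lambda\Big(r,\,y+z+x+\int_{s_0}^rP\Big).$$

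The bounds (2.1) are invariant under this translation. For $\lambda\ge2$, put $u(r,\cdot)=\int_r^tS_{r'-r}G(r',\cdot)\,dr'$. Then, for $r\in[s,t]$,

$$|u|\le C\lambda^{j-1-\beta}(t-s)^{1/2},\qquad|\nabla u|\le C\lambda^{j-1-\beta}.$$

Itô's formula gives

$$\int_s^tG(r,\tilde\xi_r)\,dr=u(s,\tilde\xi_s)+\int_s^t\nabla u(r,\tilde\xi_r)\,(dB_r+\vartheta_r\,dr).$$

By the Burkholder–Davis–Gundy inequality, the $L^q$ norm of the left side is at most $C_q\lambda^{j-1-\beta}(t-s)^{1/2}$. It is also at most $C\lambda^{j-\beta}(t-s)$.

Choose $\theta'>\theta$ with $2\theta'-1<\beta-\eta$. Interpolating the two bounds,

$$\Big\|\int_s^t\nabla^jF_\lambda(r,\xi_r+z)\,dr\Big\|_{L^q}\le C_q\lambda^{j-2+2\theta'-\beta}(t-s)^{\theta'}.$$

This holds trivially for $\lambda=1$ as well.

For $q>d$, the Sobolev embedding on balls of radius $1/\lambda$ gives

$$\sup_{|z|\le2}|\varphi|^q\le C\lambda^d\int_{|z|\le3}\big(|\varphi|^q+\lambda^{-q}|\nabla\varphi|^q\big).$$

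So, for $j=1,2$, the supremum over $|z|\le2$ can be placed inside the $L^q$ norm at the cost of a factor $\lambda^{d/q}$. Apply Kolmogorov's criterion in the space of continuous functions of $z$, with $q$ so large that $\theta<\theta'-1/q$. We get

$$\big\|k_2(\nabla^{j-1}F_\lambda,\xi,I)\big\|_{L^q}\le C_q\lambda^{j-1}\lambda^{2\theta'-1-\beta+d/q}.$$

For large $q$ the last exponent is less than $-\eta$. Summing over $\lambda$ completes the proof. ∎

## Appendix B. Proof of Lemma 7.1

All error terms below are uniform in $x,P,a,\lambda$. The drift of $X^\iota$ is bounded by a constant depending on $\chi$. Apply Itô's formula to $\cos\lambda X^\iota$ and use $\lambda^{-1}\le\tau$. This gives

$$V^\iota_t=-2\tau^{-1/2}\int_0^t\sin\lambda X^\iota_r\,dB_r+O(\tau^{1/2}),\tag{B.1}$$

with a deterministic bound on the error. The fourth moment estimate follows, and so does $|\mathbb EV^\iota_\tau|\le C\tau^{1/2}$.

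The same computation for $\sin\lambda X^\iota$ shows that $\lambda\int_0^t\sin\lambda X^\iota_r\,dr$ is $O(\tau^{1/2})$ in $L^2$. Writing $\Theta_t=\lambda(x+Pt+B_t)$, we therefore have

$$\lambda X^\iota_t=\Theta_t+\iota\chi(t/\tau)+O_{L^2}(\tau^{1/2}).$$

Put $W=\frac12(V^1_\tau+V^{-1}_\tau)-V^0_\tau$. By (B.1) and the Itô isometry,

$$W=2\tau^{-1/2}\int_0^\tau\big(1-\cos\chi(t/\tau)\big)\sin\Theta_t\,dB_t+O_{L^2}(\tau^{1/2}).$$

Now $|\mathbb E\sin^2\Theta_t-\frac12|\le e^{-2\lambda^2t}$ and $\lambda^2\tau\ge1/\tau$. Hence, as $\tau\to0$,

$$\mathbb EW^2\to2\int_0^1(1-\cos\chi)^2>0.$$

By Hölder's inequality, $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$, which is bounded below for small $\tau$. Finally,

$$\mathbb E\max\{V^0_\tau,V^0_\tau+W\}=\mathbb EV^0_\tau+\tfrac12\mathbb EW+\tfrac12\mathbb E|W|,$$

and the first two terms are $O(\tau^{1/2})$. ∎
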